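# Doubly Adaptive Rejection Metropolis Sampling Is Nearly Instance Optimal Under a Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Self-tuning samplers such as IA²RMS build a piecewise proposal out of the points that they discard. We compare them, target by target, with the best proposal that could be designed with full knowledge of the target. The overhead of $T$ iterations is the final size of the proposal plus its accumulated $L_1$ error, and $M_T$ is the smallest overhead attainable with pieces of the same type. For every bounded measurable target on a compact interval that satisfies a Doeblin condition, we prove that unmodified IA²RMS, with constant or linear pieces, has overhead $O(M_T\log T)$. Continuity is not needed, and no adaptive proposal scheme can avoid the logarithm in general. We then introduce a multivariate version with polynomial pieces on dyadic cells. Its overhead is $O(M_T+\log T)$ for measurable targets on a cube that are bounded away from zero and infinity, and $o(T)$ for every integrable target. The same bounds hold for the number of iterations that fail to deliver the next term of an exactly i.i.d. sequence. The bounds are in expectation, for a chain started in stationarity.

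**Index Terms**—Adaptive MCMC, adaptive rejection Metropolis sampling, instance optimality, nonlinear approximation, oracle inequalities.

## I. Introduction

Monte Carlo methods for Bayesian inference constantly require samples from densities that can only be evaluated pointwise, such as the full conditionals of a Gibbs sampler [1]. Adaptive rejection sampling (ARS) [2] does this automatically for univariate log-concave targets. Adaptive rejection Metropolis sampling (ARMS) [3] drops log-concavity by adding a Metropolis–Hastings (MH) step.

Martino, Read and Luengo [4] showed that ARMS may never correct a proposal that lies below the target. Their independent doubly adaptive algorithm, IA²RMS, adds a second test for this purpose, and it led to the family of sticky samplers [5]. Their aim was a proposal that approaches almost any target as quickly as possible while staying small. The analysis in [4] is asymptotic and assumes bounded derivatives. It leaves open whether the adaptation is close to the best possible, which targets it can learn, and how to proceed in several dimensions.

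In this paper we address these questions by comparing the sampler with an oracle that knows the target. All upper bounds are in expectation and are first proved for a stationary start.

1. For a bounded measurable target on a compact interval, under a Doeblin condition, IA²RMS with constant or linear pieces balances size against error within a logarithmic factor of an oracle that places its knots freely (Theorem 1). This determines the growth of the support set, up to a logarithm, for every such target.
2. A multivariate version matches the best dyadic piecewise polynomial up to a constant factor and an additive logarithm, provided the target is bounded away from zero and infinity. For an arbitrary integrable target, its time-averaged error and its proportion of wasted iterations tend to zero (Theorem 2).
3. Lower bounds show that neither the logarithm nor the Doeblin constant can be removed from Theorem 1, and that targets with zeros can force a polynomial loss (Theorem 3).

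Theorem 1 is not a consequence of interpolation estimates. A measurable target can take misleading values on a dense set, one such value spoils a whole interval, and IA²RMS preferentially stores the points where its prediction is wrong. We show that this damage is repaired at a logarithmic price.

The closest guarantees that we know of are for rejection samplers with known smoothness [6], [7]. In particular, [7] obtains nearly minimax rejection rates on Hölder classes with known constants. It does not charge for the size of the proposal, so it optimizes a different criterion. For the validity of the chain we use the argument of Holden, Hauge and Holden [8].

Several other ingredients have precedents. Refining the cell in which a rejection occurs is the principle of OS* [9], which needs valid upper bounds. Our benchmark comes from nonlinear approximation [10], where near-best trees can be computed when local errors are available [11]. Refinement with probability proportional to the current loss appears in online facility location [12]. Storing only mispredicted points goes back to Hart [13], and online consistency of the nearest neighbor rule for measurable labels is proved in [14]. We are not aware of an earlier target-by-target comparison of this kind for ARMS-type algorithms.

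Section II fixes the setting, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. Problem Statement and Background

### A. Notation

The target is a measurable function $p:\mathcal X\to[0,\infty)$ on $\mathcal X=[0,1]^d$, with $0<c_p=\int p<\infty$. Other boxes, including $\mathbb R^d$, reduce to this case by a change of variables; assumptions and proposals then refer to the transformed density. We write $C$ and $c$ for positive absolute constants. Unless stated otherwise, the initial state has density $p_o$ and is independent of the initial proposal.

**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $p_o=p/c_p$ | Target density |
| $\widetilde\pi_t=\pi_t/c_t$ | Proposal density at iteration $t=0,\dots,T-1$ |
| $x_n$ | The $n$-th state of the chain |
| $m_t$ | Number of support points, or of cells in Section III-B |
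| $D(f,g)$ | $L_1$ distance between $f$ and $g$ |

### B. The IA²RMS Algorithm

Let $d=1$, and let the support set $\mathcal S_t=\{s_1<\dots<s_{m_t}\}$ contain $0$ and $1$. We consider constructions (7) and (9) of [4]. Between $s_i$ and $s_{i+1}$ they are

$$\pi_t(x)=\max\{p(s_i),p(s_{i+1})\},\tag{1}$$

$$\pi_t(x)=\frac{(s_{i+1}-x)\,p(s_i)+(x-s_i)\,p(s_{i+1})}{s_{i+1}-s_i}.\tag{2}$$

**TABLE II. One iteration of IA²RMS**

1. Draw $x'\sim\widetilde\pi_t$ and a height $v\sim\mathcal U([0,\pi_t(x')])$.
2. *Rejection sampling (RS) test.* If $v>p(x')$, add $x'$ to the support set and end the iteration.
3. *MH step.* Let $w=p/\min\{p,\pi_t\}$. With probability $\min\{1,w(x')/w(x_n)\}$, set $x_{n+1}=x'$ and $y=x_n$. Otherwise set $x_{n+1}=x_n$ and $y=x'$.
4. *Second test.* Add $y$ to the support set with probability $(1-\pi_t(y)/p(y))_+$.

The ergodicity argument in [4] rests on a Doeblin condition. We use it in the following uniform form, with a constant $\Gamma\ge1$:

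$$\pi_t\ge p/\Gamma\quad\text{for every finite support set containing }\mathcal S_0.\tag{3}$$

It holds if $\sup p\le\Gamma\inf p$ on each closed interval of the initial grid. For construction (1), it holds with $\Gamma=1$ if $p$ is monotone on each such interval. The algorithm does not need to know $\Gamma$.

### C. Overhead, Waste and the Oracle

The *overhead* of $T$ iterations is

$$R_T=\mathrm E\Big[m_T+\sum_{t=0}^{T-1}D(\widetilde\pi_t,p_o)\Big].$$

To measure the quality of the output, Appendix A constructs an i.i.d. sequence $z_1,z_2,\dots$ with density $p_o$ on the same probability space as the chain. An iteration is *wasted* if its candidate fails the RS test or if it produces a state $x_n\ne z_n$. Let $W_T$ be the expected number of wasted iterations among the first $T$.

For a family $\mathcal G$ of piecewise functions, let $|g|$ be the number of pieces of $g$, and define

$$M_T=\inf_{g\in\mathcal G}\big\{|g|+T\,D(g,p_o)\big\}.\tag{4}$$

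Any sampler whose normalized proposals belong to $\mathcal G$ and have at most $m_T$ pieces satisfies $R_T\ge M_T$, even if it knows $p$. To see this, take for $g$ the most accurate of its proposals. All the families used below are dense in $L_1$, so $M_T=o(T)$ for every target.

## III. Optimality of Double Adaptation

### A. The Univariate Algorithm

For construction (1), let $\mathcal G$ be the piecewise constant functions. For construction (2), let it be the piecewise affine functions. The knots are arbitrary and jumps are allowed.

**Theorem 1.** *Let $p$ be measurable on $[0,1]$, with $p_o\le H$, and assume (3). Put $M=m_0+M_T$. For every $T\ge1$, IA²RMS with construction (1) or (2) satisfies*

$$R_T+W_T\le C\,\Gamma M\log\Big(e+\frac{TH}{M}\Big)\tag{5}$$

*and*

$$M_T\le R_T\le3\Gamma\,\mathrm E\,m_T.\tag{6}$$

Two consequences follow for each fixed target covered by the theorem.

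First, $M=o(T)$ gives $R_T+W_T=o(T)$. The adaptation is therefore complete in the time-averaged sense, even for a target that is nowhere continuous.

Second,

$$\log\mathrm E\,m_T=\log M_T+O(\log\log T).$$

The growth of the support set is thus a property of how well the target can be approximated. This also corrects the statement in [4] that the support set stays bounded. If $\mathrm E\,m_T$ is bounded, then $p_o$ is an $L_1$ limit of members of $\mathcal G$ with a bounded number of pieces. Passing to a subsequence with convergent knots shows that $p_o$ agrees almost everywhere with a member of $\mathcal G$.

### B. A Multivariate Algorithm

We keep the two tests and change what they trigger. *Dyadic cells* are obtained by bisecting $\mathcal X$ repeatedly, cycling through the coordinates. Fix a degree $r\ge0$, and let $\phi_1,\dots,\phi_k$ be a basis of the polynomials of total degree at most $r$, so that $k=\binom{d+r}{r}$.

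To *fit* a cell $J$, draw fresh nodes $(\xi_1,\dots,\xi_k)\in J^k$ with density proportional to $|\det(\phi_i(\xi_j))|$. Let $\hat p_J$ be the polynomial that interpolates $p$ at these nodes. For $r=0$, this is simply the value of $p$ at a uniform point of $J$. The rule is an $L_1$ analogue of volume sampling for least squares [15].

The algorithm has one further parameter $b>0$, a rough guess of $c_p$. Any positive value is allowed.

**TABLE III. Tree IA²RMS**

*Initialization.* Start with the single cell $\mathcal X$ and fit it. Let $a$ be the value of $p$ at an independent uniform point.

*Iteration $t$.*

1. Set the floor $\epsilon_t=\max\{a,\ b\sqrt{m_t/(t+1)}\}$. On each current cell $J$, put $\pi_t=\max\{\hat p_J,\epsilon_t\}$.
2. Draw $x'\sim\widetilde\pi_t$ and $v\sim\mathcal U([0,\pi_t(x')])$.
3. If $v>p(x')$, end the iteration after the following update. If $v>\epsilon_t$, split the cell containing $x'$; otherwise replace $a$ by $\min\{a,p(x')\}$.
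4. Perform the MH step of Table II, obtaining $x_{n+1}$ and $y$.
5. With probability $(1-\pi_t(y)/p(y))_+$, split the cell containing $y$.

*Splitting* a cell means bisecting it and fitting both halves.

By Lemma 1 in the Appendix, any fixed number of iterations leaves $p_o$ exactly invariant, for every target. The algorithm can therefore be used for block updates within Gibbs sampling. Apart from the $T$ candidates, it evaluates $p$ at no more than $3km_T$ points.

Now let $\mathcal G$ consist of the functions that are polynomials of degree at most $r$ on each cell of a finite dyadic partition.

**Theorem 2.** *Let $\beta=b/c_p$. In any dimension and for every $T\ge1$, Tree IA²RMS has the following properties.*

*(a) If $p$ is measurable and $\sup p\le\Gamma\inf p$, then*

$$R_T+W_T\le C\big[k\,\Gamma(1+\beta^2)M_T+\log(1+T)\big].\tag{7}$$

*(b) For every integrable target and every $H\ge1$,*

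$$R_T+W_T\le C\Big[\Big(\beta+\frac H\beta\Big)\sqrt{kTM_T}+T\int(p_o-H)_+\Big].\tag{8}$$

*In particular, for fixed $r$ and $b$, every integrable target satisfies $R_T+W_T=o(T)$.*

The last statement needs no continuity, positivity, boundedness or tail condition. The constant $C$ does not depend on the dimension, and for histograms $k=1$.

### C. Estimation Error and Initialization

Few wasted iterations imply a mean squared error (MSE) close to that of independent sampling.

**Proposition 1.** *Assume the hypotheses of Theorem 1 or of Theorem 2(a). Let $|f|\le1$ have mean zero and variance $\sigma^2$ under $p_o$, and put $\omega=W_N/N$. Then*

$$\Big|\frac1N\,\mathrm E\Big(\sum_{n=1}^Nf(x_n)\Big)^2-\sigma^2\Big|\le8\Gamma\omega\log\frac e\omega .$$

*The right-hand side tends to zero as $N\to\infty$.*

A stationary start is the natural assumption within Gibbs sampling, but it can be relaxed. Appendix D shows that (5) holds for any initial state with $p(x_0)>0$ if $M$ is replaced by $M+\Gamma H$.

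If $x_0$ has density at most $Bp_o$, then (5), (7) and (8) hold with an extra factor $B$. Since the costs divided by $T$ are bounded, the $o(T)$ statements extend to every initial law that is absolutely continuous with respect to $p_o$. A uniform point conditioned on $p>0$ is such a start.

### D. Limits for All Adaptive Schemes

An *adaptive proposal scheme* receives one draw from $p_o$ and accesses $p$ through evaluations. At each of $T$ iterations it chooses a density $\widetilde\pi_t$ of any form, using everything seen so far. It then draws a candidate from $\widetilde\pi_t$ and evaluates $p$ there.

Its *loss* $L_T$ is the expectation of $\sum_tD(\widetilde\pi_t,p_o)$ plus the expected number of evaluations made at points other than the candidates. Memory is free. For IA²RMS we have $L_T\le R_T+1$, and for Tree IA²RMS with $r=0$ we have $L_T\le3R_T$.

**Theorem 3.** *Let $1\le K\le T$ be an integer. For every adaptive proposal scheme on $[0,1]$, the following hold.*

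*(a) Some target with values in $\{1,2\}$ and at most $4K$ constant pieces has $L_T\ge cK\log(1+T/K)$.*

*(b) If $K$ is a power of two, some target with $p_o\le2$, constant on each cell of a dyadic partition with at most $K(3+\log_2(T/K))$ cells, has $L_T\ge c\sqrt{TK}$.*

*(c) If $2\le\Gamma\le T/K$, some target with values in $\{1,\Gamma\}$ and at most $2K+1$ constant pieces has $L_T\ge c\,\Gamma K$.*

On the targets of part (a), IA²RMS with $\mathcal S_0=\{0,1\}$ attains the lower bound up to a constant, for all $K$ and $T$ at once. Part (c) shows that a factor $\Gamma$ is needed in (5). Part (b) shows that the square root in (8) is optimal up to a logarithmic factor. It reflects the price of exploring where the target appears to vanish, as in the apple tasting problem of online learning [16].

## IV. Examples

The theorems reduce the analysis of the sampler to an approximation problem. If $m$ pieces achieve $L_1$ error $O(m^{-s})$, then $M_T=O(T^{1/(1+s)})$.

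### A. Univariate Targets

Assume the hypotheses of Theorem 1 and use construction (2).

*1) Piecewise affine targets:* Here $M_T$ is bounded, so $R_T+W_T=O(\log T)$, wherever the jumps lie.

*2) Bounded variation:* A uniform grid gives error $O(1/m)$, so $R_T+W_T=O(\sqrt T\log T)$.

*3) Jumps and cusps:* Let $p$ be a piecewise $C^2$ function plus finitely many multiples of terms $|x-s|^\alpha$ with $\alpha>0$. Add to a uniform grid the jump points and the knots $s\pm(j/m)^2$. The error is $O(m^{-2})$, so $R_T+W_T=O(T^{1/3}\log T)$.

The exponent $1/3$ is exact whenever $p''$ is continuous and nonzero on some interval, since the best error is then at least of order $m^{-2}$. By (6), $\mathrm E\,m_T$ is at least of order $T^{1/3}$. This applies to the Gaussian mixture of [4], restricted to a compact interval.

### B. Multivariate Targets

Assume the hypothesis of Theorem 2(a).

*1) Finite smoothness:* For a target of Hölder order $s\le r+1$, uniform grids give $R_T+W_T=O(T^{d/(d+s)})$. The algorithm knows neither $s$ nor the Hölder constant.

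*2) A discontinuity surface:* Suppose that two such functions meet along a Lipschitz hypersurface, with $d\ge2$. Refining along it to width $h$ costs $O(h^{1-d})$ cells and leaves error $O(h)$. The bound increases by $O(T^{(d-1)/d})$.

*3) Analytic targets:* Let $p$ be real analytic near $\mathcal X$, and choose $r=\lceil\log T\rceil$. On a fixed, sufficiently fine grid, Taylor polynomials have error $O(e^{-r})$, so $M_T=O(1)$. Hence $R_T+W_T=O(\log^dT)$, with $O(\log^{2d}T)$ extra evaluations.

## V. Conclusions

For bounded measurable targets on an interval, under a Doeblin condition, the two tests of IA²RMS find a proposal whose balance of size and error is within a logarithmic factor of the best possible. The same tests yield a multivariate sampler whose proportion of wasted iterations vanishes for every integrable target.

The results have limits. They concern accumulated error, and we do not prove that $D(\pi_t,p)\to0$ along all iterations. They do not cover the log-linear constructions or exponential tails of [4]. They count pieces and target evaluations rather than arithmetic operations. Finally, $M_T$ can itself be large in high dimension. A sampler that competes with partitions whose cuts have freely chosen directions would be a natural next step.

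## Appendix

By scaling we assume $c_p=1$. Thus $p=p_o$ and $b=\beta$.

### A. Discarded Points and the Poisson Clock

For nonnegative numbers $\pi$ and $p$, define

$$\psi(\pi,p)=\begin{cases}\pi-p,&p\le\pi,\\ \pi(1-\pi/p),&p>\pi.\end{cases}$$

Checking the two cases gives

$$|\psi(\pi,p)-\psi(\pi,g)|\le|p-g|,\qquad \tfrac12\min\{\pi,|p-\pi|\}\le\psi(\pi,p)\le\min\{\pi,|p-\pi|\},\tag{9}$$

$$\psi(\pi,p)\ge|p-\pi|/\Gamma\quad\text{if }\pi\ge p/\Gamma.\tag{10}$$

The *history* records the outcomes of the RS tests, the rejected pairs $(x',v)$, the discarded points $y$, and the randomness used to build the proposals. It does not record the outcomes of the MH steps. The first assertion below is the invariance property of [8].

**Lemma 1.** *After each iteration, the current state has density $p$ and is independent of the history. Given the history, iteration $t$ of IA²RMS adds a point at $x$ with probability density $\psi(\pi_t(x),p(x))/c_t$. For Tree IA²RMS, a split is triggered at $x$ with density $\psi(\pi_t(x),\max\{p(x),\epsilon_t\})/c_t$.*

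*Proof.* We use induction and condition on the history. The RS test does not involve the current state. If the test is passed, the pair $(x_n,x')$ has density $p\otimes q$, where $q\propto\min\{p,\pi_t\}$. The MH step is the Metropolis rule for exchanging the two coordinates of this product density. Hence $(x_{n+1},y)$ also has density $p\otimes q$, which proves the first assertion.

The first test adds points with density $(\pi_t-p)_+/c_t$. The second adds them with density $\min\{p,\pi_t\}(1-\pi_t/p)_+/c_t$. The sum is $\psi(\pi_t,p)/c_t$. For the tree algorithm, the first term becomes $(\pi_t-\max\{p,\epsilon_t\})_+/c_t$, and the second is unchanged. ∎

We now realize the candidates through a unit-rate Poisson process of atoms $(\tau,x,v)$ in $(0,\infty)\times\mathcal X\times(0,\infty)$. Iteration $t$ uses the next atom, in order of time $\tau$, with $v<\pi_t(x)$.

The waiting time is exponential with rate $c_t$ and is independent of the candidate. We may therefore add it to the history, and Lemma 1 remains valid. In this clock, updates occur with intensity $\psi$.

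After $T$ iterations we set the proposal equal to $p$ and stop all updates. This does not affect $R_T$ or $W_T$. We write $\pi$ for the current proposal and put

$$u=\int(p-\pi)_+,\qquad \mathcal I=\mathrm E\int_0^{2T}D(\pi,p)\,d\tau .$$

Let $m^*$ be the number of support points, or cells, at time $2T$.

Let $\theta_n$ be the time at which $x_n$ is produced, with $\theta_0=0$. Define $z_n$ as the location of the first atom after $\theta_{n-1}$ with $v<p(x)$. This atom arrives no later than $\theta_n$. By the strong Markov property, the $z_n$ are i.i.d. with density $p$.

**Lemma 2.** $R_T+W_T\le\mathrm E\,m^*+8\mathcal I+2$.

*Proof.* Call an atom *missed* if $\pi(x)\le v<p(x)$. Missed atoms arrive at rate $u$. Since $w\ge1$, an MH step rejects with probability at most $1-1/w(x_n)$. By Lemma 1, the conditional mean of this bound is $u$. MH steps occur at rate $1-u\le1$.

We have $x_n=z_n$ unless an atom is missed in $(\theta_{n-1},\theta_n)$ or the MH step rejects. RS rejections occur at rate $\int(\pi-p)_+$. The expected number of wasted iterations up to time $2T$ is therefore at most $2\mathcal I$.

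Next,

$$D(\widetilde\pi_t,p)\le\frac{D(\pi_t,p)+|1-c_t|}{c_t}\le\frac{2D(\pi_t,p)}{c_t}.\tag{11}$$

Iterations occur at rate $c_t$, so those completed by time $2T$ contribute at most $2\mathcal I$ to the expected sum of errors.

Finally, let $P$ be the number of atoms with $v<p(x)$ up to time $2T$. It is Poisson with mean $2T$. The number of the first $T$ iterations that end after time $2T$ is at most $(T-P)_+$ plus the number of atoms missed by that time. Since $(T-P)_+\le(P-2T)^2/(4T)$, its expectation is at most $1/2+\mathcal I$. Each late iteration contributes at most $1$ to the size, $2$ to the error and $1$ to the waste. Adding the contributions proves the lemma. ∎

### B. Proof of Theorem 1

By Lemma 1, (10) and (11), iteration $t$ adds a point with probability at least $D(\widetilde\pi_t,p)/(2\Gamma)$. Hence $R_T\le(1+2\Gamma)\mathrm E\,m_T$. Together with Section II-C, this proves (6).

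Inequality (10) also gives $\mathcal I\le\Gamma\,\mathrm E\,m^*$. By Lemma 2, it remains to show that

$$\mathrm E\,m^*\le CM\Lambda,\qquad\Lambda=\log(e+TH/M).\tag{12}$$

*1) Marks and fragments:* Choose $g\in\mathcal G$ within a factor two of the infimum in (4). Truncate it to $[0,H]$. This at most triples its number of pieces and does not increase its error. Put $\rho=|p-g|$ and $\delta=\int\rho$. Then $\rho\le H$ and $|g|+T\delta\le CM$.

Let $A=1280$. Choose a set of at most $CM$ *marks* that contains $\mathcal S_0$ and the knots of $g$, such that every interval $I$ between consecutive marks satisfies

$$|I|\le\frac1M,\qquad\int_I\rho\le\frac1{2AT}.\tag{13}$$

The marks are used only in the analysis. Together with the current support points, they cut $[0,1]$ into $F$ intervals, which we call *fragments*. Almost surely, no new support point is a mark.

Give each mark the weight $h(s)=H$, and each other support point the weight $h(s)=\rho(s)$. For a fragment $J$, let $h_J$ be the larger weight of its two endpoints. Then

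$$|\pi-g|\le h_J\quad\text{on }J.\tag{14}$$

If an endpoint is a mark, this holds because both functions take values in $[0,H]$. Otherwise the endpoints are consecutive support points inside one piece of $g$, and (14) follows from (1) or (2).

Define the potential

$$\Phi=\sum_J\ \sum_{s\in\partial J}\log\big(1+T|J|h(s)\big),\qquad\Psi=F+A\Phi .$$

Every term of $\Phi$ is at most $\Lambda$, so $\Psi(0)\le CM\Lambda$. Also, the number of support points is at most $F+1$.

*2) Where points are added:* Fix a fragment $J$. Points are added with intensity $\lambda=\psi(\pi,p)$. We compare it with $\lambda_0=\psi(\pi,g)$. By (9), $|\lambda-\lambda_0|\le\rho$. Put

$$B=\sup_J|\pi-g|,\qquad\vartheta=\min\{\sup_J\pi,\ B\},\qquad\delta_J=\int_J\rho .$$

By (9) and (14), $\lambda_0\le\vartheta\le h_J$ on $J$.

Let $J'$ be the middle half of $J$. Since $\pi$ is affine and nonnegative on $J$, it is at least $\frac14\sup_J\pi$ on $J'$.

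The function $\pi-g$ is also affine. If it has modulus below $B/8$ somewhere in $J$, its slope has modulus at least $7B/(8|J|)$. The set where $|\pi-g|<B/8$ therefore has length at most $2|J|/7$. By (9), $\lambda_0\ge\vartheta/16$ on a subset of $J'$ of length at least $|J|/5$. Consequently,

$$\int_J\lambda\le\vartheta|J|+\delta_J,\qquad\int_{J'}\lambda\ge\frac{\vartheta|J|}{80}-\delta_J.\tag{15}$$

*3) Drift:* Adding a point $x\in J$ has three effects on $\Psi$.

- The count $F$ increases by one. By (15), this contributes at most $\vartheta|J|+\delta_J$ to the drift.
- Two new terms enter $\Phi$, each at most $\min\{\Lambda,T|J|\rho(x)\}$. Using $\lambda\le\vartheta+\rho$ and (13), their contribution to the drift is at most
$$2A\big(\vartheta\,T|J|\delta_J+\Lambda\delta_J\big)\le\vartheta|J|+2A\Lambda\delta_J .$$
- The two old terms of $J$ do not increase. Suppose that $T|J|h_J\ge1$ and $x\in J'$. Both new fragments have length at most $3|J|/4$, so the larger old term falls by at least $\log(8/7)>1/8$. By (15), when $T|J|h_J\ge1$ the old terms contribute at most $-2\vartheta|J|+160\delta_J$.

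If $T|J|h_J\ge1$, the multiples of $\vartheta|J|$ cancel, and the total is at most $3A\Lambda\delta_J$. Otherwise $\vartheta|J|<1/T$, and the total is at most $2/T+3A\Lambda\delta_J$. Summing over the fragments and using $F\le\Psi$ gives

$$\mathrm E\,\Psi(\tau)\le\Psi(0)+\int_0^\tau\Big(\frac2T\,\mathrm E\,\Psi(s)+3A\Lambda\delta\Big)ds .$$

By Gronwall's inequality,

$$\mathrm E\,\Psi(2T)\le e^4\big(\Psi(0)+6A\Lambda T\delta\big)\le CM\Lambda .$$

This proves (12). ∎

### C. Proof of Theorem 2

*1) Accuracy of a fit:* Let $e_J=\int_J|\hat p_J-p|$. For any polynomial $g$ of degree at most $r$,

$$\mathrm E\,e_J\le(k+1)\int_J|p-g|.\tag{16}$$

To see this, let $\Delta(\xi)=\det(\phi_i(\xi_j))$ and $Z=\int_{J^k}|\Delta|$. Let $\xi^{j,x}$ denote $\xi$ with its $j$-th node replaced by $x$. Cramer's rule gives

$$\hat p_J(x)-g(x)=\sum_{j=1}^k(p-g)(\xi_j)\,\frac{\Delta(\xi^{j,x})}{\Delta(\xi)} .$$

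Integrate the modulus of the $j$-th term against $|\Delta(\xi)|\,d\xi\,dx/Z$. The denominator cancels, and the result is at most $\int_J|p-g|$. The triangle inequality now gives (16).

*2) Number of cells:* By Lemma 1 and (9), a current cell $J$ is split at rate at most

$$\int_J\big|\max\{\hat p_J,\epsilon_t\}-\max\{p,\epsilon_t\}\big|\le e_J .$$

Fix $g\in\mathcal G$. Call a cell *fine* if it lies within a cell of the partition of $g$. Exactly $|g|-1$ dyadic cells are not fine, and each is split at most once.

For a fine cell, put $\gamma_J=(k+1)\int_J|p-g|$, and let $\zeta_J$ be its lifetime. Condition on the history up to its creation, excluding its own fit. The bound on the rate, Jensen's inequality and (16) give

$$\Pr(\zeta_J>s)\ge\mathrm E\,e^{-e_Js}\ge e^{-\gamma_Js}.$$

If $J$ is created at time $2T-\ell$, with $\ell\ge0$, it follows that

$$\Pr(\zeta_J\le\ell)\le1-e^{-\gamma_J\ell}=\gamma_J\int_0^\ell e^{-\gamma_Js}\,ds\le\gamma_J\,\mathrm E\min\{\zeta_J,\ell\}.$$

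The fine cells alive at any one time are disjoint, so their values $\gamma_J$ sum to at most $(k+1)D(g,p)$. Summing over all fine cells gives $\mathrm E\,m^*\le|g|+2(k+1)TD(g,p)$. Hence

$$\bar m:=\mathrm E\,m^*\le4kM_T.\tag{17}$$

Let $\lambda$ now denote the total splitting rate, so that $\mathrm E\int_0^{2T}\lambda\,d\tau\le\bar m$. Put

$$f_1=\int(a-p)_+,\qquad f_2=\int\big(b\sqrt{m_t/(t+1)}-p\big)_+ ,$$

and set both to zero after the $T$-th iteration. Since $(\pi-p)_+\le(\pi-\max\{p,\epsilon_t\})_++(\epsilon_t-p)_+$, we have

$$D(\pi,p)\le u+\lambda+f_1+f_2.\tag{18}$$

*3) Cost of the floor:* Atoms with $p(x)<v<a$ arrive at rate $f_1$, and each lowers $a$ to a value below $v$. The distribution function of their height is $v\mapsto f_1^{-1}\int(v-p)_+$, which is continuous. So each such atom at least halves $f_1$ with probability at least $1/2$.

When $Tf_1\ge1$, halving reduces $\log(1+Tf_1)$ by more than $1/4$. Moreover, $f_1$ never increases, and its initial mean is at most $\mathrm E\,a=1$. Treating the times with $Tf_1<1$ separately, we get

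$$\mathrm E\int_0^{2T}f_1\,d\tau\le2+8\log(1+T).\tag{19}$$

For $f_2$, note that $f_2\le c_t$ and $1\le c_t+u$. Considering $c_t\ge1$ and $c_t<1$ in turn gives $f_2\le c_tf_2+u$.

The expectation of $\int_0^{2T}c_tf_2\,d\tau$ is the expected sum of $f_2$ over the iterations completed by time $2T$. At iteration $t$, the summand is at most $b\sqrt{m^*/(t+1)}$. The sum is therefore at most $2b\sqrt{Tm^*}$.

In case (a) we have $p\ge1/\Gamma$, so the summand vanishes unless $t+1<b^2\Gamma^2m^*$. The sum is then at most $2b^2\Gamma m^*$.

*4) Underestimation:* In case (a), $\pi\ge a\ge\inf p\ge p/\Gamma$. Thus (10) gives $u\le\Gamma\lambda$. Substituting into (18) and using (19),

$$\mathcal I\le(2\Gamma+1+2b^2\Gamma)\,\bar m+2+8\log(1+T).$$

Lemma 2 and (17) now give (7).

In case (b), put $p_H=\min\{p,H\}$. Where $\pi<p_H$,

$$\pi(1-\pi/p)\ge\pi(1-\pi/p_H)\ge\frac{\epsilon_t}H\,(p_H-\pi).$$

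Since $\epsilon_t\ge b\sqrt{m_t/T}$, it follows that

$$u\le\frac{H\sqrt T}{b}\,\frac{\lambda}{\sqrt{m_t}}+\int(p-H)_+ .$$

Each split raises the number of cells by one, so

$$\mathrm E\int_0^{2T}\frac{\lambda}{\sqrt{m_t}}\,d\tau=\mathrm E\sum_{j=1}^{m^*-1}j^{-1/2}\le2\sqrt{\bar m}.$$

Combining these estimates,

$$\mathcal I\le\Big(\frac{4H}b+2b\Big)\sqrt{T\bar m}+4T\int(p-H)_++\bar m+2+8\log(1+T).$$

We have $1\le\bar m\le2T$ and $b+H/b\ge2$, so the last three terms are at most a constant times the first. Lemma 2 and (17) give (8).

Finally, divide (8) by $T$, let $T\to\infty$, and then let $H\to\infty$. This proves the $o(T)$ statement. ∎

### D. Regeneration and Proof of Proposition 1

We follow the regeneration argument of [8]. Under either set of hypotheses, $1\le w\le\Gamma$ wherever $p>0$. Implement the MH step with a uniform variable $U$. Say that an iteration *regenerates* if its candidate passes the RS test and $U\le w(x')/\Gamma$. Such a candidate is accepted whatever the current state is.

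Given the entire past, regeneration at $x'$ has density $p(x')/(\Gamma c_t)$. So the new state has density $p$ and is independent of the past and of the update made in that iteration. From then on Lemma 1 applies, and every later state has conditional density $p$.

Given that the RS test is passed, regeneration has probability at least $1/\Gamma$. Splitting according to the first regeneration after $x_n$ gives

$$|\mathrm E\,f(x_n)f(x_{n+\ell})|\le(1-1/\Gamma)^\ell\le e^{-\ell/\Gamma}.$$

Now take $T=N$ in Appendix A. The expected number of indices $n\le N$ with $x_n\ne z_n$ is at most $W_N$. Indeed, the number of these states not yet produced after $N$ iterations equals the number of RS rejections. Comparing with the independent variables $z_n$ gives, for each $\ell\ge1$,

$$\frac1N\sum_{n=1}^{N-\ell}|\mathrm E\,f(x_n)f(x_{n+\ell})|\le4\omega .$$

Each $x_n$ has density $p$ by Lemma 1. The quantity in Proposition 1 is therefore at most

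$$2\sum_{\ell\ge1}\min\{4\omega,e^{-\ell/\Gamma}\}\le8\int_0^\infty\min\{\omega,e^{-s/\Gamma}\}\,ds=8\Gamma\omega\log(e/\omega).\qquad\blacksquare$$

For an arbitrary start in Theorem 1, note that $c_t\le H$. The number $\nu$ of iterations up to the first regeneration thus has mean at most $\Gamma H$. These iterations cost at most $4\nu$. Afterwards (5) applies with at most $m_0+\nu$ initial points. The function $M\mapsto M\log(e+TH/M)$ is increasing and concave, so Jensen's inequality gives (5) with $M+\Gamma H$ in place of $M$.

### E. Proof of Theorem 3

In each part we choose the target at random, and all targets in the family have the same normalizing constant. Each $p_o$ will be at least $2/3$ times a fixed density. Losing a factor $2/3$, we may therefore replace the initial draw by one that is independent of the target.

Let $L$ be the resulting average loss, and put $\Delta_t=D(\widetilde\pi_t,p_o)$. We use the following fact. If $p_o(x)$ takes two values at distance $\eta$, with conditional probabilities $q$ and $1-q$, then

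$$\mathrm E\,|\widetilde\pi_t(x)-p_o(x)|\ge\eta\min\{q,1-q\},\tag{20}$$

where the expectation is conditional on the observations.

*Part (a).* Divide $[0,1]$ into $K$ equal blocks, and each block into two halves. Let $\alpha_1,\dots,\alpha_K$ be independent and uniform on $[0,1]$. In the first half of block $i$, put $p=2$ on the initial fraction $\alpha_i$ and $p=1$ on the rest. In the second half, exchange the two values. Then $p_o\in\{2/3,4/3\}$.

An evaluation compares one $\alpha_i$ with a threshold. Given the observations, the $\alpha_i$ are therefore independent and uniform on intervals of lengths $\ell_i$. The set $\mathcal Y_t$ on which $p$ is still undetermined has measure $K^{-1}\sum_i\ell_i$.

Integrating (20) over $\mathcal Y_t$ gives $\mathrm E\Delta_t\ge\mathrm E|\mathcal Y_t|/6$. Candidate $t$ then falls in $\mathcal Y_t$ with probability at most

$$\tfrac43\,\mathrm E|\mathcal Y_t|+\mathrm E\Delta_t\le9\,\mathrm E\Delta_t .$$

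An evaluation in $\mathcal Y_t$ increases $\sum_i\log(1/\ell_i)$ by at most $\log2$ in expectation, the increase being a binary entropy. Other evaluations leave the sum unchanged. Its final expectation is thus at most $9L\log2\le7L$.

The sets $\mathcal Y_t$ decrease, so Jensen's inequality gives $L\ge(T/6)e^{-7L/K}$. With $x=L/K$, this implies

$$1+T/K\le1+6xe^{7x}\le e^{13x},$$

which proves part (a).

*A construction for parts (b) and (c).* Divide $[1/2,1]$ into $K$ equal blocks, each with an even number $Q$ of equal slots. Each slot has width $1/(2KQ)$. In each block, independently, one uniformly chosen slot is *special*.

Call a block *open* while its special slot has not been found and fewer than $Q/2$ of its slots have been probed. Let $E_0$ be the expected total number of evaluations in slots that are not special.

The special slot of a block is among the first $Q/2$ probed with probability at most $1/2$. By Markov's inequality, the expected number of open blocks is always at least $K/2-2E_0/Q$.

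In an open block, the special slot is uniformly distributed over at least two remaining slots. If $p_o$ is higher by $\eta$ on special slots, (20) shows that each open block contributes at least $\eta/(2KQ)$ to the conditional mean of $\Delta_t$. Hence

$$E_0\le KQ/8\quad\Longrightarrow\quad L\ge\frac{T\eta}{8Q}.\tag{21}$$

*Part (b).* Put $p=1$ on $[0,1/2)$ and on the special slots, and $p=0$ elsewhere. On its support, $p_o$ lies between $4/3$ and $2$. In particular, it is at least $2/3$ times the uniform density on $[0,1/2)$.

A candidate lands where $p=0$ with probability at most $\Delta_t$, so $E_0\le L$. By (21),

$$L\ge\tfrac18\min\{KQ,\ T/Q\}.$$

Choose $Q$ to be the power of two in $(\sqrt{T/K},\,2\sqrt{T/K}\,]$. Then $L\ge\sqrt{TK}/16$. The target is constant on the cells of a dyadic partition of size $1+K(1+\log_2Q)\le K(3+\log_2(T/K))$.

*Part (c).* Put $p=\Gamma$ on the special slots and $p=1$ elsewhere. Take $Q=2\lceil8T/K\rceil$, so that $16T\le KQ\le18T$. Since $\Gamma K\le T$, the integral of $p$ is at most $33/32$. Thus $p_o\ge2/3$ and $\eta\ge\Gamma/3$.

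If $L>T$, there is nothing to prove. Otherwise $E_0\le T+L\le KQ/8$, and (21) gives $L\ge\Gamma K/432$. ∎
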